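# ORDER-OPTIMAL SCALAR GAINS FOR LMS-LIKE TRACKING WITH ARBITRARILY DEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameter $\theta_n$ in $y_n=\varphi_n^\tau\theta_n+v_n$ is tracked by an LMS-like algorithm whose scalar gain is chosen causally in $[0,2]$. The regressors are normalized and are not influenced by the estimate; otherwise they form an arbitrary adapted process. We determine the smallest attainable worst-case $L^p$ error, up to a factor depending only on $p$ and the dimension. It is the reciprocal of the least predictable motion with which a process of unit size can stay orthogonal to the regressors. For a constant parameter and no noise, the same duality gives a necessary and sufficient condition for convergent gains to exist. If a known preconditioner makes the regressors conditionally rich with bounded moments, one randomized scalar rule, which does not use their law, has the best dependence on the conditioning that any estimator can have. Gains bounded away from 2 lose a square. An example shows that conditional richness alone does not permit this improvement.

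## § 1. Introduction

A recursive estimator with a matrix gain can correct its estimate in any direction. With a scalar gain it can move only along the current regressor. This paper asks how much that restriction costs when the regressors have no special statistical structure.

Consider the system and the algorithm

$$y_n=\varphi_n^\tau\theta_n+v_n,\qquad \theta_{n+1}=\theta_n+w_{n+1}\in\mathbb R^r,\qquad r\ge2,\tag{1.1}$$

$$\hat\theta_{n+1}=\hat\theta_n+\mu_n\varphi_n(y_n-\varphi_n^\tau\hat\theta_n).\tag{1.2}$$

Each observation with $\varphi_n\neq0$ is divided by $|\varphi_n|$. Thus **$|\varphi_n|\in\{0,1\}$ throughout**, and $v_n$ is the normalized noise. The size of the disturbance $\{v_n,w_{n+1}\}$ is

$$\sigma_p=\sup_{n\ge0}\big\||v_n|+|w_{n+1}|\big\|_p,\qquad 1\le p<\infty,\tag{1.3}$$

where $\|\cdot\|_p$ is the $L^p$ norm. Unless stated otherwise, $\mu_n\in[0,2]$. This is the largest range in which no step can increase the undisturbed error. The regressor process is fixed before the gains are chosen. It may come from a feedback loop, provided that the loop does not use this estimator.

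Guo (1990) proved tracking bounds for a matrix gain under a conditional richness condition. Chen, Guo and Zhang (1991) obtained such bounds for (1.2) with adapted gains in $[0,1]$, without assuming stationarity or independence. We optimize over the gains in the same generality. The main result, Theorem 1, shows that a single number $\varrho$ attached to the regressor process determines the optimal error, up to a factor depending only on $p$ and $r$. We then use the underlying duality to identify situations in which a scalar gain has the error order of the best estimator, and one in which it does not.

Earlier stability theory studies a prescribed gain. Guo (1994) and Guo, Ljung and Wang (1997) gave excitation conditions which are also necessary for classes of weakly dependent regressors. Jin, Zheng and Guo (2026) treat LMS with momentum under conditional excitation. Chitour, Mason and Prandi (2020) estimated sharply, in fixed dimension, the worst decay rate of a gradient flow over a class of persistently exciting signals. Convergence without persistent excitation is studied by Barabanov and Ortega (2017) and Yao and Zhang (2025). Work on variable step sizes, such as Kwong and Johnston (1992) and Kushner and Yang (1995), analyses particular rules. We know of no earlier characterization of the best causal gain for a general regressor process.

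Several ideas come from elsewhere. For a fixed linear system, square-root improvements are known from over-relaxation of consistently ordered matrices (Young, 1954) and from momentum (Liu and Wright, 2016). Steinerberger (2020) and Shao (2021) combine the gain 2 with averaging of iterates. Our duality is modelled on the relation between arbitrage and martingales (Harrison and Kreps, 1979). Averaging derivatives of monotone convex functions to obtain a path of small variation is the Steiner point method of Bubeck et al. (2020) and Sellke (2020). We apply that idea to second derivatives of a random value function.

## § 2. Main Results

Let $\{\mathscr F_n,n\ge-1\}$ be a filtration with $\varphi_n\in\mathscr F_n$, and write $E_n$, $P_n$ for conditioning on $\mathscr F_n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes absolute constants, $c_r=r^5\log r$, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=0$. Put

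$$\Phi(n+1,m)=(I-\mu_n\varphi_n\varphi_n^\tau)\Phi(n,m),\qquad\Phi(m,m)=I.$$

The error $\tilde\theta_n=\theta_n-\hat\theta_n$ satisfies

$$\tilde\theta_n=\Phi(n,0)\tilde\theta_0+\sum_{i<n}\Phi(n,i+1)\xi_i,\qquad \xi_i=w_{i+1}-\mu_i\varphi_iv_i.\tag{2.1}$$

We assume $\tilde\theta_0\in L^p$.

A *rule* selects $\mu_n\in[0,2]$ measurably from the information in $\mathscr F_n$ and from $\{\theta_i,v_i:i\le n\}$. It may therefore use the outputs, and even the true parameter. A disturbance is *adapted* if $v_n,w_{n+1}\in\mathscr F_n$. Let $G_p$ be the infimum of the numbers $G$ for which some rule guarantees

$$\sup_n\|\tilde\theta_n\|_p\le G\sigma_p\tag{2.2}$$

for every adapted disturbance, when $\theta_0=\hat\theta_0=0$.

Call a bounded adapted process $\{z_k\}$ in $\mathbb R^r$ *invisible* if $\varphi_k^\tau z_k=0$ for all $k$. For such a process we write

$$d_k=z_k-E_kz_{k+1}.$$

The *predictable richness* of the regressors is

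$$\varrho=\inf\ \frac1{n-m}\,E\Big[\sum_{k=m}^{n-1}|d_k|\ \Big|\ A\Big].\tag{2.3}$$

The infimum is over $0\le m<n$, events $A\in\mathscr F_{m-1}$ of positive probability, and invisible $z_m,\dots,z_n$ such that

$$z_n=0,\qquad P(|z_k|\ge1\mid A)\ge\tfrac12\quad(m\le k<n).$$

Martingale increments of $z$ cost nothing in (2.3). Taking $n=m+1$ shows that $\varrho\le1$.

**Theorem 1.** For every adapted regressor process and every $p\in[1,\infty)$,

$$\frac1{32\varrho}\le G_p\le\frac{Cp\,c_r}{\varrho},\tag{2.4}$$

where $1/0=\infty$. If $\varrho>0$, there are an integer $T\le Cc_r/\varrho$ and adapted gains in $[0,2]$, depending on neither $p$ nor the disturbance, such that

$$E_{m-1}\|\Phi(n,m)\|^2\le16\cdot4^{-(n-m)/T},\qquad n\ge m\ge0.\tag{2.5}$$

These gains attain the upper bound in (2.4). For any disturbance, adapted or not, and $1\le q<p$, they give

$$\limsup_n\|\tilde\theta_n\|_q\le C\frac{pq}{p-q}\,T\sigma_p.$$

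The qualitative version of this result is exact.

**Theorem 2.** For every adapted regressor process the following are equivalent.

(a) There are adapted gains in $[0,2]$ such that $\Phi(n,m)\to0$ a.s. as $n\to\infty$, for every $m$.

(b) There is a constant $R$ such that, for each $m$ and each unit vector $x$, some adapted real gains give $\sup_n|\Phi(n,m)x|\le R$ and $\Phi(n,m)x\to0$ a.s. These gains may depend on $m$ and $x$ and may have any size and sign.

(c) Every invisible process with $E\sum_k|d_k|<\infty$ tends to zero a.s.

**Remark 1.** For a deterministic sequence, (c) says that no sequence $z_k\perp\varphi_k$ of bounded variation has a nonzero limit. For unit regressors in the plane this means $\sum_k|\det(\varphi_k,\varphi_{k+1})|=\infty$. The gain $\mu_k\equiv1$ has the property in (a) only if the sum of the *squares* diverges.

The gains in Theorem 1 use the law of the regressors. We next give a rule which does not, and which competes with a fixed matrix gain on each individual sequence. Let $B$ be a matrix with

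$$\|B^{-1}\|\le1,\qquad\|B\|=\sqrt\kappa,$$

and put $\psi_n=\operatorname{sgn}(B\varphi_n)$. Define $\Psi(n,m)$ as $\Phi(n,m)$ was defined, with factors $I-\psi_n\psi_n^\tau$. Up to a change of coordinates, this is the transition matrix of the normalized algorithm with gain matrix $B^\tau B$. We measure its memory by

$$D(k,m)=\sum_{i=m+1}^k\|\Psi(k,i)\|.$$

**Theorem 3.** Given $B$ and $R\ge1$, there are an integer $T\le Cc_rR\sqrt\kappa$ and a randomized rule on $[0,T)$, both depending only on $B$ and $R$, with the following properties. The gain $\mu_k\in[0,2]$ is a function of $\varphi_0,\dots,\varphi_k$ and one private random draw. For every deterministic sequence having $D(k,0)\le R$ for at least $3T/4$ indices $k\in[0,T)$,

$$E\|\Phi(T,0)\|^2\le\tfrac14.$$

We apply this under the conditional richness condition of Chen, Guo and Zhang (1991), slightly weakened and imposed on $\psi_n$. Assume that for all $m\ge-1$,

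$$E_m\sum_{k=m+1}^{m+h}\psi_k\psi_k^\tau\ge\frac I{\alpha_m},\qquad E_m\alpha_{m+1}\le a\alpha_m+M,\qquad E\alpha_{-1}\le M,\tag{2.6}$$

where $\alpha_m\ge1$ is adapted, $h$ is a positive integer, $0<a<1$ and $M\ge1$.

**Theorem 4.** Assume (2.6). Repeat the rule of Theorem 3 on successive periods of length $T$, with independent draws which are independent of $\mathscr F_\infty$. For a suitable $R=R(r,h,a,M)$ the following holds.

(i) For every disturbance and $1\le q<p$,

$$\limsup_n\|\tilde\theta_n\|_q\le K\sqrt\kappa\,\sigma_p,\qquad K=K(r,h,a,M,p,q).$$

Suppose in addition that $p\ge2$ and $\sup_n\|B\varphi_n\|_p\le K_0$. Then:

(ii) For every estimator based on the regressors and outputs, some disturbance with $\sigma_p\le2$ gives $\limsup_nE|\tilde\theta_n|\ge\sqrt\kappa/K_0$.

(iii) There is a disturbance with $\sigma_p=1$ for which any gains in $[0,2-\varepsilon]$, $\varepsilon>0$, give

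$$\limsup_nE|\tilde\theta_n|\ge\tfrac14\big\lfloor 3\varepsilon\kappa/(8K_0^2)\big\rfloor.$$

(iv) Let $\theta_0,\hat\theta_0$ be deterministic. Let the $v_n,w_n$ be independent standard Gaussian variables and vectors, independent of the regressors and draws. The rule above has $\limsup_nE|\tilde\theta_n|^2\le K\sqrt\kappa$. Every estimator of $\theta_n$ from the regressors and $y_0,\dots,y_{n-1}$, including the Kalman filter, has $\liminf_nE|\tilde\theta_n|^2\ge\sqrt\kappa/K_0$.

**Remark 2.** An example is the normalization of $(1,\kappa^{-1/2}u_n^\tau)^\tau$, which consists of an offset and a weak signal. Take $B=\operatorname{diag}(1,\sqrt\kappa I)$. If $u_n$ is bounded in $L^p$ and the normalization of $(1,u_n^\tau)^\tau$ satisfies (2.6), all constants are independent of $\kappa$. Every choice of gains in $[0,1]$ then has worst-case error at least of order $\kappa$. The range $[0,2]$ attains the optimal order $\sqrt\kappa$.

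In two further cases the scalar gain loses only a dimensional factor in absolute error, with no richness assumption.

**Theorem 5.** (i) Let $\{\varphi_n\}$ be a deterministic sequence known in advance, with the trivial filtration. Consider guarantees of the form

$$\sum_n|\tilde\theta_n|\le G\Big(|\theta_0|+\sum_n(|v_n|+|w_{n+1}|)\Big).$$

No estimator achieves $G<1/(2\varrho)$. Algorithm (1.2), with $\hat\theta_0=0$ and gains in $[0,2]$, achieves $G\le Cc_r/\varrho$.

(ii) Let the $\varphi_n$ have a common law, with $\varphi_n$ independent of $\mathscr F_{n-1}$. Put $\eta=\min_{|x|=1}E|\varphi_0^\tau x|$. Then

$$\frac{\eta}{64\sqrt r}\le\varrho\le4\eta.$$

Hence $G_1\le Cc_r\sqrt r/\eta$. No estimator based on the regressors and outputs satisfies (2.2) with $p=1$ and $G<1/(2\eta)$.

In general, however, a causal scalar gain can lose a square.

**Proposition 1.** Let $\varphi_n=(\cos\omega_n,\sin\omega_n)^\tau$, where $\omega_n$ is a symmetric random walk with steps $\pm\delta$ and $0<\delta<\pi/2$. Use its natural filtration and put $\kappa=1/(1-\cos\delta)$.

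(a) On every path, $\varphi_n\varphi_n^\tau+\varphi_{n+1}\varphi_{n+1}^\tau\ge I/\kappa$. There is a causal estimator with $\|\tilde\theta_n\|_p\le3\sqrt\kappa\,\sigma_p$ for $n\ge2$.

(b) We have $\varrho\le1/\kappa$. For one adapted disturbance with $\sigma_p=1$, and $\tilde\theta_0=0$, all adapted real gains give $\sup_nE|\tilde\theta_n|\ge\kappa$.

(c) If $\varphi_{n+1}$ is adjoined to $\mathscr F_n$ for every $n$, then $\varrho\ge1/(2\sqrt\kappa)$, and so $G_p\le Cp\sqrt\kappa$.

The proofs rest on four lemmas. The first expresses the fact that a step along $\varphi_k$ does not change the inner product with an invisible vector.

**Lemma 1.** Let $z$ be invisible and let $e_m\in\mathscr F_{m-1}$. Suppose that $e_{k+1}=e_k+c_k\varphi_k+w_{k+1}$ for $m\le k<n$, where $c_k,w_{k+1}\in\mathscr F_k$ and $w_{k+1}$ is bounded. If $|e_k|\le R$ for $m\le k\le n$, then

$$E_m\Big[z_m^\tau e_m-z_n^\tau e_n+\sum_{k=m}^{n-1}z_k^\tau w_{k+1}\Big]\le R\,E_m\sum_{k=m}^{n-1}|d_k|.$$

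For the converse direction we must construct an invisible process whenever no gains contract the error. Let $\mathscr K$ be the set of convex functions $V$ on $\mathbb R^r$ satisfying

$$0\le V(x)\le|x|^2,\qquad V(tx)=t^2V(x)\quad(t\in\mathbb R).$$

For $V\in\mathscr K$, the function $\sqrt V$ is a seminorm bounded by $|\cdot|$. Thus $\mathscr K$ is convex, and compact for uniform convergence on the unit ball. Conditional expectations of $\mathscr K$-valued random functions are therefore $\mathscr K$-valued. Consider the Bellman equation

$$V_k(x)=\max_{0\le\mu\le2}\Big\{(E_kV_{k+1})(x-\mu\varphi_k\varphi_k^\tau x)+\mu(2-\mu)(\varphi_k^\tau x)^2\Big\}.\tag{2.7}$$

The last term is the decrease of $|x|^2$ in one step. A maximum of convex functions is convex, so (2.7) preserves $\mathscr K$.

Let $V_k^n$, $k\le n$, be the solution with $V_n^n=0$. Given a bounded $x\in\mathscr F_{m-1}$, use at each step the smallest maximizer in (2.7) at the current vector $\Phi(k,m)x$. These gains are adapted, and backward induction gives

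$$E_m|\Phi(n,m)x|^2=|x|^2-V_m^n(x).\tag{2.8}$$

**Lemma 2.** Let an adapted $\mathscr K$-valued sequence satisfy (2.7) for $m\le k<n$, where $n\le\infty$. There are adapted symmetric matrices $0\le Z_k\le I$ such that, for $m\le k<n$ and all unit vectors $u$,

$$Z_k\varphi_k=0,\qquad u^\tau Z_ku\ge1-4\sqrt{rV_k(u)},\tag{2.9}$$

and

$$E_{m-1}\sum_{m\le k<n}\|Z_k-E_kZ_{k+1}\|\le Cr^3.\tag{2.10}$$

**Lemma 3.** Let $m<n<\infty$ and let $x\in\mathscr F_{m-1}$ be a unit vector. Use the gains of (2.8), and put $\Delta=1-E_{m-1}|\Phi(n,m)x|^2$. There is an invisible process with $z_n=0$ such that

$$E_{m-1}\sum_{k=m}^{n-1}|d_k|\le C_0r^3,\qquad P_{m-1}(|z_k|<1)\le8\sqrt{r\Delta}\quad(m\le k<n),$$

where $C_0$ is an absolute constant.

**Lemma 4.** Under (2.6), $E_{m-1}D(k,m)\le K_1\alpha_{m-1}$ for all $k\ge m\ge0$, where $K_1=K_1(r,h,a,M)$.

The lemmas are proved in Section 4 and the proposition in the Appendix.

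## § 3. Proof of Theorems

**Proof of Theorem 1.** *Lower bound.* Fix a rule satisfying (2.2). A single unit jump $w_1$ shows that $G\ge1$, so we may suppose $\varrho<1/8$.

Take $m,n,A,z$ as in (2.3), with average cost $\varrho'\le1/8$. We have $\varrho'>0$, since $z_n=0$ and $z_m$ does not vanish a.s. on $A$. Put $R=1/(8\varrho')\ge1$. Let $v\equiv0$, define recursively

$$w_{k+1}=\mathbf 1_A\,\mathbf 1\{|\tilde\theta_k|\le R\}\operatorname{sgn}z_k,\qquad m\le k<n,$$

and let $w$ vanish at other times. This disturbance is adapted, and $\sigma_p\le P(A)^{1/p}$.

We have $\tilde\theta_m=0$. Since each $I-\mu_k\varphi_k\varphi_k^\tau$ has norm at most one, $|\tilde\theta_k|\le R+1$ for all $k$. Lemma 1 with $e_k=\tilde\theta_k$ yields

$$\sum_{k=m}^{n-1}\Big(\tfrac12-P(|\tilde\theta_k|>R\mid A)\Big)\le(R+1)\varrho'(n-m)\le\frac{n-m}4.$$

Hence $P(|\tilde\theta_k|>R\mid A)\ge1/4$ for some $k$, and $\|\tilde\theta_k\|_p\ge\frac R4P(A)^{1/p}$. It follows that $G\ge1/(32\varrho')$. Now let $\varrho'$ approach $\varrho$.

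*Upper bound.* Let $L=\lfloor C_0r^3/\varrho\rfloor+1$, and apply Lemma 3 with $n=m+L$. Suppose that $A=\{\Delta<1/(256r)\}$ has positive probability. Then the process in that lemma is allowed in (2.3), and its average cost is at most $C_0r^3/L<\varrho$. This is impossible, so

$$\Delta\ge\frac1{256r}\quad\text{a.s.}\tag{3.1}$$

for every $m$ and every unit $x\in\mathscr F_{m-1}$.

To contract all directions, take $J$ consecutive windows of length $L$, starting at $m$. Let $X_j=\Phi(m+jL,m)$, and let $x_j$ be a measurably chosen leading left singular vector of $X_{j-1}$. In the $j$-th window use the gains of (2.8) for $x_j$. Denote the transition matrix of that window by $\Phi_j$, and put $\delta_j=1-|\Phi_jx_j|^2$.

Since $I-\Phi_j^\tau\Phi_j\ge0$,

$$\|X_{j-1}\|_F^2-\|X_j\|_F^2=\operatorname{tr}\big[(I-\Phi_j^\tau\Phi_j)X_{j-1}X_{j-1}^\tau\big]\ge\delta_j\|X_{j-1}\|^2\ge\frac{\delta_j}r\|X_{j-1}\|_F^2.$$

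Consequently

$$\|\Phi(m+JL,m)\|^2\le r\prod_{j=1}^J(1-\delta_j/r).\tag{3.2}$$

Take $J=\lceil256r^2\log(4r)\rceil$ and $T=JL$. By (3.1), the conditional expectation of the right side of (3.2) is at most $1/4$. Repeat the construction on each period $[iT,(i+1)T)$. An interval $[m,n)$ contains at least $(n-m)/T-2$ complete periods, which proves (2.5).

For $s\ge1$, (2.5), Jensen's inequality and $\|\Phi\|\le1$ give

$$\big(E_i\|\Phi(n,i+1)\|^s\big)^{1/s}\le4\cdot2^{-(n-i-1)/(sT)}.$$

The sum of these bounds over $i<n$ is at most $CsT$. Also $\|\xi_i\|_p\le2\sigma_p$. For an adapted disturbance, $\xi_i\in\mathscr F_i$, so (2.1) with $s=p$ gives the upper bound in (2.4). For a general disturbance use Hölder's inequality with $s=pq/(p-q)$. Q.E.D.

**Proof of Theorem 2.** Clearly (a) implies (b), with $R=1$.

Assume (b), and let $z$ be as in (c). Apply Lemma 1 to $e_k=\Phi(k,m)x$ and $w=0$, and let $n\to\infty$. Bounded convergence gives

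$$z_m^\tau x\le R\,E_m\sum_{k\ge m}|d_k|.$$

The right side is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero a.s. Taking for $x$ the coordinate vectors and their negatives proves (c).

Assume (c). The functions $V_k^n$ increase with $n$. By compactness they converge uniformly on the unit ball to some $V_k\in\mathscr K$, and the limit solves (2.7) for all $k\ge0$. Apply Lemma 2 to it. Each column of $Z_k$ is invisible and satisfies $E\sum_k|d_k|<\infty$. Hence $Z_k\to0$ a.s., and (2.9) gives

$$P\Big(\min_{|u|=1}V_n(u)<\frac1{32r}\Big)\to0.\tag{3.3}$$

Fix $m$ and a deterministic unit vector $x$. Let $x^{(n)}=\Phi(n,m)x$ be produced by the gains of (2.8) for horizon $n$. Then $E|x^{(n)}|^2$ decreases to $\ell=1-EV_m(x)$. Using these same gains in equation (2.7) for $V$, we get

$$EV_m(x)\ge1-E|x^{(n)}|^2+EV_n(x^{(n)}).$$

Thus $EV_n(x^{(n)})\to0$. On the other hand, (3.3) implies $\liminf_nEV_n(x^{(n)})\ge\ell/(32r)$. So $\ell=0$, and by continuity $V_m(x)=|x|^2$ for all $x$, a.s.

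By (2.8) and dominated convergence, any bounded $x\in\mathscr F_{m-1}$ can now be made arbitrarily small in mean square within a finite deterministic time. Do this in turn for the $r$ columns of the running product. Later factors do not enlarge columns already treated. Starting from any time, we thus obtain a finite interval on which $E\|\Phi\|_F^2$ is as small as desired.

Concatenate such intervals, with bounds $2^{-j}$. The norm $\|\Phi(n,m)\|$ is nonincreasing in $n$, and is bounded by the norm over any complete interval contained in $[m,n)$. This proves (a). Q.E.D.

**Proof of Theorem 3.** Put

$$L=\lceil4(R+2)\sqrt\kappa\,C_0r^3\rceil,\qquad J=\lceil C_1r^2\log r\rceil,\qquad T=JL,$$

where $C_1$ is a large absolute constant. Call a sequence *good* if $D(k,0)\le R+1$ for at least $3T/4$ indices $k\in[0,T)$.

*Step 1.* Consider any probability law on finitely many good sequences, with its natural filtration. We show that the gains leading to (3.2), started at time 0, satisfy

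$$E\|\Phi(T,0)\|^2\le\tfrac18.\tag{3.4}$$

Let $[m,m+L)$ be the $j$-th window, and let $b_j$ be the fraction of its indices with $D(k,0)>R+1$. Then $\sum_jb_j\le J/4$. Take $z$ from Lemma 3 for $x_j$, so that $\Delta=E_{m-1}\delta_j$. On this window define

$$w_{k+1}=\mathbf 1\{D(k,0)\le R+1\}\operatorname{sgn}z_k,$$

$$\bar e_m=0,\qquad\bar e_{k+1}=(I-\psi_k\psi_k^\tau)\bar e_k+Bw_{k+1}.$$

We have $|\bar e_k|\le\sqrt\kappa\,D(k,0)$, and $|\bar e_{k+1}|\le|\bar e_k|$ whenever $D(k,0)>R+1$. By induction, $|\bar e_k|\le(R+2)\sqrt\kappa$ throughout the window.

The vector $B^{-1}\psi_k$ is a multiple of $\varphi_k$, and $\|B^{-1}\|\le1$. Lemma 1 therefore applies to $e_k=B^{-1}\bar e_k$ and gives

$$\sum_{k=m}^{m+L-1}P_{m-1}\big(|z_k|\ge1,\ D(k,0)\le R+1\big)\le(R+2)\sqrt\kappa\,C_0r^3\le L/4.$$

By Lemma 3, it follows that $8\sqrt{r\Delta}+E_{m-1}b_j\ge3/4$. Since $2s^2\ge s-1/8$ for all $s$, the variable

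$$Y_j=128r\delta_j+b_j\in[0,129r]$$

has conditional mean at least $5/8$. Chebyshev's inequality for the associated martingale yields $P(\sum_jY_j<J/2)\le Cr^2/J$.

Outside this event, $\sum_j\delta_j\ge J/(512r)$, and (3.2) gives $\|\Phi(T,0)\|^2\le re^{-J/(512r^2)}$. For large $C_1$ this proves (3.4).

*Step 2.* We remove the dependence on the law by the usual minimax argument. By uniform continuity there is a finite set $\mathscr N$, consisting of $0$ and unit vectors, with the following property. Rounding each regressor to a nearest point of $\mathscr N$ changes every $D(k,0)$, $k<T$, by at most $1$. For any fixed gains it changes $\|\Phi(T,0)\|^2$ by at most $1/8$.

Let $\mathscr G$ be the set of good sequences in $\mathscr N^T$. We may assume that it is nonempty. The deterministic causal gain functions on $\mathscr N^T$ form a compact cube. Each has a payoff vector in $\mathbb R^{\mathscr G}$, whose entries are the values of $\|\Phi(T,0)\|^2$.

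The convex hull of these vectors is compact, and it contains a vector with all entries at most $1/8$. Otherwise a separating hyperplane would give a probability law on $\mathscr G$ under which all causal gains have mean payoff greater than $1/8$, contrary to Step 1.

Such a vector is a finite mixture of payoff vectors. Draw a gain function from this mixture and feed it the rounded regressors. Every sequence in the statement rounds to a member of $\mathscr G$, so its mean payoff is at most $1/8+1/8$. Q.E.D.

**Proof of Theorem 4.** (i) Put $M'=M/(1-a)$. From (2.6),

$$E_m\alpha_{m+j}\le a\alpha_m+M'\quad(j\ge1),\qquad\sup_mE\alpha_m\le2M'.\tag{3.5}$$

Let $m=jT$, and let $f_j\in[0,1]$ be the mean of $\|\Phi(m+T,m)\|^2$ over the draw for that period. Then $f_j\in\mathscr F_{m+T-1}$. Theorem 3, Markov's inequality and Lemma 4 give

$$E_{m-1}f_j\le\frac14+\frac4T\sum_{k=m}^{m+T-1}P_{m-1}(D(k,m)>R)\le\frac14+\frac{4K_1}R\alpha_{m-1}.$$

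Let $\beta=1/(4M')$, and choose $R\ge1$ so that $4K_1/R\le\beta(1-a)/2$. By (3.5),

$$E_{m-1}\big[f_j(1+\beta\alpha_{m+T-1})\big]\le\frac12+\frac{1+a}2\beta\alpha_{m-1}\le\frac{1+a}2(1+\beta\alpha_{m-1}).$$

Given $\mathscr F_\infty$, the draws are independent. Iterating over complete periods therefore yields, for all $n\ge m\ge0$,

$$E\|\Phi(n,m)\|^2\le\frac32\Big(\frac{1+a}2\Big)^{(n-m)/T-2}.\tag{3.6}$$

Since $T\le Cc_rR\sqrt\kappa$, assertion (i) follows from (2.1) and Hölder's inequality.

For the remaining parts let $x$ be a leading right singular vector of $B$. Put $s_n=\varphi_n^\tau x$ and $\lambda=K_0^2/\kappa$. Then $|s_n|\le|B\varphi_n|/\sqrt\kappa$, so $\|s_n\|_p\le\sqrt\lambda$.

(ii) Take $\theta_n=\pm\min(n,\lambda^{-1/2})x$ and $v_n=-\varphi_n^\tau\theta_n$. Both signs give $\sigma_p\le2$ and $y\equiv0$, hence the same estimates. For one sign the upper limit of the mean error is at least $\lambda^{-1/2}$.

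(iii) Take $\theta_n=nx$ and $v\equiv0$. Fix $m$, and put

$$t_k=\hat\theta_{m+k}-\theta_m,\qquad\epsilon_k=ks_{m+k}-\varphi_{m+k}^\tau t_k.$$

With $\mu=\mu_{m+k}$, equation (1.2) gives

$$|t_{k+1}|^2-|t_k|^2=2\mu\epsilon_kks_{m+k}-\mu(2-\mu)\epsilon_k^2\le\frac2\varepsilon k^2s_{m+k}^2.$$

Now $n\le|\tilde\theta_{m+n}|+|t_n|$ and $|t_0|=|\tilde\theta_m|$. Therefore

$$n\le E|\tilde\theta_{m+n}|+E|\tilde\theta_m|+\Big(\frac{2\lambda n^3}{3\varepsilon}\Big)^{1/2}.$$

For $n=\lfloor3\varepsilon/(8\lambda)\rfloor$ the last term is at most $n/2$. Let $m\to\infty$.

(iv) Given the regressors and draws, the $\xi_i$ are independent and centred, with second moments at most $r+4$. The upper bound follows from (2.1) and (3.6).

For the lower bound, reveal all regressors and all components of the $\theta_k$ orthogonal to $x$. What remains is a scalar Gaussian filtering problem. If $1/H_n$ is its prediction variance, then

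$$H_1=1,\qquad H_{n+1}=\frac{H_n+s_n^2}{1+H_n+s_n^2}.$$

By Jensen's inequality, $EH_{n+1}\le F(EH_n)$, where $F(t)=(t+\lambda)/(1+t+\lambda)$. The map $F$ is an increasing contraction on $[0,\infty)$, and its fixed point solves $t^2+\lambda t=\lambda$. Hence $\limsup_nEH_n\le\sqrt\lambda$, and $\liminf_nE(1/H_n)\ge\lambda^{-1/2}$. Q.E.D.

**Proof of Theorem 5.** (i) With the trivial filtration, (2.5) is a deterministic bound. Summing (2.1) over $n$ gives the upper estimate.

For the lower estimate take $z$ as in (2.3), with average cost $\varrho'$, and extend it by zero. The two paths $\theta=\pm z$, with $v\equiv0$, give the same outputs. Since $|z_m|\le\sum_{k=m}^{n-1}|d_k|$, each has

$$|\theta_0|+\sum_k|w_{k+1}|\le2\varrho'(n-m).$$

For one of them the total error is at least $n-m$. Thus $G\ge1/(2\varrho')$.

(ii) Let $x$ attain the minimum defining $\eta$. The lower bound for all estimators follows as in Theorem 4(ii), with $1/\eta$ in place of $\lambda^{-1/2}$.

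If $\eta\le1/4$, use $z_k=2(I-\varphi_k\varphi_k^\tau)x$ on longer and longer intervals in (2.3). Here $P(|z_k|\ge1)\ge1-2\eta$, and $E|d_k|\le4\eta$ except at the last index. Hence $\varrho\le4\eta$. For $\eta>1/4$ this follows from $\varrho\le1$.

It remains to bound $\varrho$ from below. The set $\{E[s(\varphi_0)\varphi_0]:|s|\le1\}$ is compact and convex. Its support function is $y\mapsto E|\varphi_0^\tau y|$, so it contains the ball of radius $\eta$. Fix a finite set $U$ of unit vectors with $\max_{u\in U}u^\tau y\ge|y|/2$ for all $y$. For $u\in U$ choose $|s_u|\le1$ with $E[s_u(\varphi_0)\varphi_0]=\eta u$.

Take $m,n,A,z$ as in (2.3), with average cost $\varrho'$, and work conditionally on $A$. For $m<k\le n$ choose an $\mathscr F_{k-1}$-measurable $u_k\in U$ with $u_k^\tau z_{k-1}\ge|z_{k-1}|/2$. Put $\delta=1/(4\sqrt r)$ and $e_m=e_{m+1}=0$. For $m<k\le n$ define

$$\iota_k=\mathbf 1\{|e_k|\le1\},\qquad\zeta_k=\delta\iota_k\big(s_{u_k}(\varphi_k)\varphi_k-\eta u_k\big),$$

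$$e_{k+1}=\big(I-\tfrac12\varphi_k\varphi_k^\tau\big)e_k-\zeta_k.$$

Then $|e_k|\le1+2\delta$. With $\Sigma=E\varphi_0\varphi_0^\tau$, we have $E_{k-1}\zeta_k=0$ and $E_{k-1}\zeta_k\zeta_k^\tau\le\delta^2\Sigma$.

The vector $e_{k+1}$ is the midpoint of $e_k-2\zeta_k$ and $(I-\varphi_k\varphi_k^\tau)e_k$. If $Ee_ke_k^\tau\le4\delta^2I$, convexity and independence therefore give

$$Ee_{k+1}e_{k+1}^\tau\le2\delta^2(I+\Sigma)+2\delta^2(I-\Sigma)=4\delta^2I.$$

By induction, $P(\iota_k=0)\le4r\delta^2=1/4$. Consequently $E\iota_k|z_{k-1}|\ge1/4$.

Apply Lemma 1 with $w_{m+1}=0$ and $w_{k+1}=\delta\eta\iota_ku_k$ for $k>m$. The term $k=n$ may be added to the sum on its left side, because $z_n=0$. Since $E_{k-1}z_k=z_{k-1}-d_{k-1}$, we obtain

$$\delta\eta\sum_{k=m+1}^nE\big(\tfrac12\iota_k|z_{k-1}|-|d_{k-1}|\big)\le(1+2\delta)\varrho'(n-m).$$

Thus $\delta\eta/8\le(1+3\delta)\varrho'\le2\varrho'$, which is the required bound. Q.E.D.

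## § 4. Proof of Lemmas

**Proof of Lemma 1.** Orthogonality gives $z_k^\tau e_{k+1}=z_k^\tau e_k+z_k^\tau w_{k+1}$. Since $e_{k+1}\in\mathscr F_k$,

$$z_k^\tau e_k-E_k[z_{k+1}^\tau e_{k+1}]+z_k^\tau w_{k+1}=d_k^\tau e_{k+1}\le R|d_k|.$$

Sum over $k$ and apply $E_m$. Q.E.D.

**Proof of Lemma 2.** Let $g$ be a standard Gaussian vector in $\mathbb R^r$, and let $\langle\cdot\rangle$ denote integration over $g$ alone. For a continuous function $V$ which is homogeneous of degree two, put

$$S(V)=\tfrac12\big\langle V(g)(gg^\tau-I)\big\rangle.$$

Write $S_k=S(V_k)$ and $W_k=E_kV_{k+1}$. By linearity, $S(W_k)=E_kS_{k+1}$.

*Step 1. Properties of $S$.* In polar coordinates, $\langle V(g)|g|^2\rangle=(r+2)\langle V(g)\rangle$. Hence $\operatorname{tr}S(V)=\langle V(g)\rangle$. For every $V\ge0$, convex or not, we also get

$$\|S(V)\|_F\le\tfrac12(r+2+\sqrt r)\langle V(g)\rangle\le2r\operatorname{tr}S(V).\tag{4.1}$$

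Now let $V\in\mathscr K$ and $|u|=1$. Write $g=y+tu$ with $y\perp u$, and put $F(t)=V(y+tu)$. Integration by parts and convexity give

$$u^\tau S(V)u=\tfrac12\langle tF'(t)\rangle\ge\tfrac12\langle F(t)-F(0)\rangle\ge0.\tag{4.2}$$

So $S(V)\ge0$ and $\|S(V)\|_F\le\operatorname{tr}S(V)\le r$. As $\sqrt V$ is a seminorm, $|F'(t)|\le2|g|\sqrt{V(u)}$ almost everywhere. The equality in (4.2) then yields

$$u^\tau S(V)u\le\sqrt{rV(u)}.\tag{4.3}$$

*Step 2. The regressor is an eigenvector of $S_k$.* Suppose that $|\varphi_k|=1$, and let $Q=I-2\varphi_k\varphi_k^\tau$. Replacing $\mu$ by $2-\mu$ in (2.7) shows that $V_k(Qx)=V_k(x)$. This is where the full range $[0,2]$ is needed. It follows that $S_k$ commutes with $Q$, so $\varphi_k$ is an eigenvector of $S_k$.

For $y\perp\varphi_k$ we have $V_k(y)=W_k(y)$. Choosing $\mu=1$ in (2.7) gives

$$V_k(y+t\varphi_k)\ge V_k(y)+t^2.$$

By (4.2), the eigenvalue belonging to $\varphi_k$ is at least $1/2$.

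*Step 3. Variation of $S_k$.* Choosing $\mu=0$ shows that $V_k\ge W_k$. Put

$$b_k=\|S_k-E_kS_{k+1}\|_F,\qquad N_k=S_{k+1}-E_kS_{k+1}.$$

Apply (4.1) to $V_k-W_k$. The expected traces telescope, so

$$E_{m-1}\sum_kb_k\le2r^2.\tag{4.4}$$

Moreover,

$$E_k\|N_k\|_F^2=E_k\|S_{k+1}\|_F^2-\|E_kS_{k+1}\|_F^2\le E_k\|S_{k+1}\|_F^2-\|S_k\|_F^2+2rb_k.$$

Therefore

$$E_{m-1}\sum_k\|N_k\|_F^2\le r^2+4r^3.\tag{4.5}$$

*Step 4. A spectral cutoff.* Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[0,1/4]$ and vanishes on $[1/2,\infty)$. Define $Z_k=\chi(S_k)$.

Step 2 gives $Z_k\varphi_k=0$. Since $\chi(s)\ge1-4s$ for $s\ge0$, (4.3) gives the second assertion in (2.9).

Write $\chi(S)=\int\hat\chi(t)e^{itS}\,dt$. By Duhamel's formula, the first two derivatives of $S\mapsto e^{itS}$ in a symmetric direction $X$ have norms at most $|t|\,\|X\|$ and $t^2\|X\|^2$. The first two derivatives of $S\mapsto\chi(S)$ are thus bounded by an absolute constant.

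Expand $\chi(S_{k+1})$ about $E_kS_{k+1}$. The linear term has conditional mean zero. Comparing also $\chi(E_kS_{k+1})$ with $\chi(S_k)$, we obtain

$$\|Z_k-E_kZ_{k+1}\|\le C\big(b_k+E_k\|N_k\|_F^2\big).$$

Together with (4.4) and (4.5), this proves (2.10). Q.E.D.

**Proof of Lemma 3.** Apply Lemma 2 to $V_k^n$. Put $z_k=2Z_kx$ for $m\le k<n$, and $z_n=0$. This process is invisible. The bound on $\sum_k|d_k|$ follows from (2.10) and $|d_{n-1}|\le2$.

The sequence $V_k^n(x)$ is a supermartingale in $k$. By (2.8), $E_{m-1}V_k^n(x)\le\Delta$. By (2.9), $|z_k|<1$ implies $8\sqrt{rV_k^n(x)}>1$. The inequalities of Markov and Jensen complete the proof. Q.E.D.

**Proof of Lemma 4.** We give a conditional version of the arguments for Lemmas 1 and 4 of Chen, Guo and Zhang (1991).

For a bounded $x\in\mathscr F_m$ put $t_k=\psi_k^\tau\Psi(k,m+1)x$ and $x'=\Psi(m+h+1,m+1)x$. With sums over $m<k\le m+h$,

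$$|x|^2-|x'|^2=\sum_kt_k^2,\qquad|\psi_k^\tau x|\le\sum_{i\le k}|t_i|.$$

Hence $\sum_k(\psi_k^\tau x)^2\le h^2\sum_kt_k^2$, and (2.6) gives

$$E_m|x'|^2\le\Big(1-\frac1{h^2\alpha_m}\Big)|x|^2.$$

Choose $b>1$ so large that $\frac{1-a}2\alpha+\frac b{h^2\alpha}\ge M'+1$ for all $\alpha>0$. By (3.5) and $|x'|\le|x|$,

$$E_m\big[(\alpha_{m+h}+b)|x'|^2\big]\le\Big(a\alpha_m+M'+b-\frac b{h^2\alpha_m}\Big)|x|^2\le\gamma(\alpha_m+b)|x|^2,$$

where $\gamma=\max\{(1+a)/2,\,1-1/b\}<1$.

Iterating and summing over an orthonormal basis gives

$$E_{i-1}\|\Psi(k,i)\|^2\le K'\alpha_{i-1}\gamma^{(k-i)/h},\qquad K'=K'(r,h,a,M).$$

For $i>m$, (3.5) implies $E_{m-1}\alpha_{i-1}\le(1+M')\alpha_{m-1}$. Apply the Schwarz inequality, use $\alpha_{m-1}\ge1$, and sum over $i$. Q.E.D.

## § 5. Conclusion

For normalized regressors which are not influenced by the estimate, the best causal gains in $[0,2]$ have worst-case tracking error of order $1/\varrho$, whatever the dependence among the regressors. The obstruction is always a process orthogonal to the regressors and close to a martingale. Under the hypotheses of Theorem 4 or Theorem 5, a scalar gain has the same error order as the best estimator. Proposition 1 shows that persistent excitation alone does not ensure this.

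The results concern attainable accuracy. The gains come from dynamic programming or from a finite game, and we make no claim about the cost of computing them. The factor $r^5\log r$ is not claimed to be optimal. Feedback loops which use the estimate itself are not covered.

## Appendix

**Proof of Proposition 1.** (a) The eigenvalues of $\varphi_n\varphi_n^\tau+\varphi_{n+1}\varphi_{n+1}^\tau$ are $1\pm\cos\delta$. Let $\hat\theta_{n+1}$ solve $y_i=\varphi_i^\tau\hat\theta_{n+1}$ for $i=n-1,n$. The residuals of $\theta_{n+1}$ in these two equations have $L^p$ norms at most $2\sigma_p$ and $\sigma_p$. The inverse of the coefficient matrix has norm $\sqrt\kappa$, which gives the bound.

(b) The process $z_k=(-\sin\omega_k,\cos\omega_k)^\tau$ is invisible, and $E_kz_{k+1}=z_k\cos\delta$. Thus $|d_k|=1/\kappa$. Using longer and longer intervals in (2.3) gives $\varrho\le1/\kappa$.

Take $v\equiv0$ and $w_{k+1}=z_k$. We may assume that all errors are integrable. For any adapted real gains, $z_k^\tau\tilde\theta_{k+1}=z_k^\tau\tilde\theta_k+1$ and $\tilde\theta_{k+1}\in\mathscr F_k$. Hence $t_k=Ez_k^\tau\tilde\theta_{k+1}$ satisfies

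$$t_{k+1}=t_k\cos\delta+1.$$

It follows that $E|\tilde\theta_{k+1}|\ge t_k\to\kappa$.

(c) For the enlarged filtration, every invisible process satisfies $\varphi_{k+1}^\tau E_kz_{k+1}=0$. Therefore

$$|d_k|\ge|\varphi_{k+1}^\tau z_k|=|z_k|\sin\delta\ge|z_k|/\sqrt\kappa.$$

Definition (2.3) gives $\varrho\ge1/(2\sqrt\kappa)$, and Theorem 1 applies. Q.E.D.
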